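# The Data Threshold for Conservation in Evolutionary Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups of users grow according to the accuracy they receive, retraining a classifier can drive all but one of them out. We ask when a learning algorithm can prevent this using only ordinary training data, with no knowledge of which groups exist. Under replicator dynamics the answer is an exact threshold on the rate $n(t)$ at which examples arrive. If $\int^\infty dt/n(t)$ converges, a single learner keeps the composition of every population almost unchanged forever, and attains the best accuracy compatible with coexistence. If the integral diverges, every learner that beats random guessing on noisy data causes competitive exclusion in some population. At a constant data rate, conservation for time $T$ over a finite class $\mathcal H$ takes $\Theta(T^2\log|\mathcal H|)$ examples in the worst case. Finally, for a broad class of behavioral dynamics the critical rate remains linear in $t$ up to logarithmic factors, even when the learner does not know the dynamics.

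## 1 Introduction

A prediction service is trained on its users, and its users stay, leave and recruit according to how well it serves them. Saig and Rosenfeld [1] model this loop as an *evolutionary prediction game*, in which the fitness of a group is its accuracy. They show that ideal retraining leads to competitive exclusion, and that practical learners sustain coexistence on certain distributions. They close by calling for a learning analogue of ecological conservation.

Their own stabilization method shows what is missing. It needs an oracle learner, a known equilibrium and the group of every example, and its guarantee is local. A real platform sees a finite stream of examples, and often does not know which groups it has. From a static sample the task looks hopeless, since the users whom a classifier gets wrong might themselves form a group.

The feedback loop supplies the missing information. If a fixed classifier treats groups unequally, selection favors those it serves well, and its accuracy on the stream rises. A learner can therefore detect unequal treatment without identifying any group. However, the evidence is produced by the decline of the affected group and disappears with it. The question is whether learning can outpace selection.

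**Contributions.** We answer this question with matching upper and lower bounds.

- Under replicator dynamics, permanent conservation at optimal accuracy is possible if and only if $\int^\infty dt/n(t)<\infty$ (Theorem 1). There is no assumption on the number of groups, their overlap or their identifiability.
- Conservation for time $T$ over a finite class takes a data rate of order $T\log|\mathcal H|$ (Theorem 2).
- One learner with rate $t\log^9t$ works for all dynamics satisfying a quantitative form of positive correlation. Sublinear rates fail whenever users respond to accuracy gaps (Theorem 3).

### 1.1 Related Work

**Evolutionary prediction games.** The closest result is Proposition 2 of [1], which stabilizes an equilibrium $p^*$ by training on the reflected mixture $2p^*-p$. Our first learner also gives negative weight to the current population, but needs neither $p^*$ nor group labels. Other work on controlling population dynamics [2, 3] observes the population state.

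**Long-term fairness.** Hashimoto et al. [4] protect latent groups by robust optimization, in a model with a steady influx into every group. Their bound on group risk can be loose, notably for the 0-1 loss [5]. Zhang et al. [6] and Chen et al. [7] study retention with known groups. In our model groups are latent and nothing replenishes them. To our knowledge, no earlier work determines how much data their survival requires.

**Techniques.** The rise of mean fitness under selection is Fisher's fundamental theorem [8], and relative entropy is a standard Lyapunov function for replicator dynamics [9]. We use exponential weights with projections [10, 11], a correction resembling the discounting in [12], and optimism with rare switching and a volume argument [13, 14]. The main new ingredients are a Lyapunov inequality that can be controlled without observing groups (Lemma 3) and a lower bound that hides a group at every time scale (Proposition 2).

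## 2 Setting

An example is a pair $z=(x,y)\in\mathcal X\times\{-1,1\}$. A classifier is a measurable $h:\mathcal X\to[-1,1]$, which predicts $1$ with probability $(1+h(x))/2$. Its *edge* on $z$ is $e(h;z)=yh(x)/2$. Its accuracy on a distribution $D$ is
$$\mathrm{acc}_D(h)=\tfrac12+e_D(h),\qquad e_D(h)=\mathbb E_{z\sim D}\,e(h;z).$$
Fix a finite or countable class $\mathcal H=\{f_1,f_2,\dots\}$ containing a nonzero classifier. Finite classes are listed with repetitions. The learner may randomize and flip predictions, so it deploys classifiers from $\bigcup_d\mathcal H_d$, where $\mathcal H_d=\mathrm{conv}\{\pm f_1,\dots,\pm f_d\}$. The classifier $0$ is a random guess.

**Population structure.** A *population* consists of finitely many distributions $D_1,\dots,D_K$ and positive initial shares $p^0$. At state $p$ the data distribution is $D_p=\sum_kp_kD_k$. Subscripts $k$ and $p$ on $\mathrm{acc}$ and $e$ refer to $D_k$ and $D_p$.

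**Data.** Examples arrive at the times of a Poisson process with rate $n(t)$. An example arriving at time $t$ is drawn from $D_{p^t}$, without its group. A *learner* knows $\mathcal H$ and $n$, and chooses $h_t$ from the data before time $t$ and private randomness.

Write $N(t)=\int_0^tn$. We assume that $n$ is positive, continuous and nondecreasing, and that $t\,n(t)\le A\,N(t)$ for some constant $A$. This covers $n(t)=(1+t)^a\log^b(2+t)$ for all $a,b\ge0$.

**Dynamics.** Except in Section 5.2, shares follow the replicator equation
$$\dot p_k=p_k\big(\mathrm{acc}_k(h_t)-\mathrm{acc}_p(h_t)\big).\tag{1}$$

## 3 Conservation

An *equalizer* is a classifier with the same accuracy on all groups. Let $v_d\ge0$ be the largest edge of an equalizer in $\mathcal H_d$, and set $\mathrm{acc}^*=\frac12+\lim_dv_d$. This value limits even a policy that knows the population.

**Proposition 1.** *Suppose that under (1) all shares stay bounded away from zero. Then the time-averaged accuracy of each group differs from that of the population by $O(1/t)$, and its limit superior is at most $\mathrm{acc}^*$.*

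**Definition 1 (Conserver).** For $\varepsilon\in(0,\frac12)$, a learner is an *$\varepsilon$-conserver* if on every population, with probability at least $1-\varepsilon$, both of the following hold:

1. **Composition:** $\|p^t-p^0\|_1\le\varepsilon$ for all $t\ge0$.
2. **Accuracy:** $\liminf_{t\to\infty}\int_t^{t+1}\mathrm{acc}_{p^s}(h_s)\,ds\ge\mathrm{acc}^*$.

The first property protects every group, and every union of groups, whose share exceeds $\varepsilon/2$. If all groups are that large, Proposition 1 shows that the time-averaged accuracy of each converges to exactly $\mathrm{acc}^*$.

## 4 A Sharp Threshold Under Replicator Dynamics

**Theorem 1.** *Under the dynamics (1):*

1. **Conservation:** *If $\int_0^\infty dt/n(t)<\infty$, then an $\varepsilon$-conserver exists for every $\varepsilon$. Its accuracy guarantee holds pointwise: $\liminf_t\mathrm{acc}_{p^t}(h_t)\ge\mathrm{acc}^*$.*
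2. **Competitive exclusion:** *If $\int_0^\infty dt/n(t)=\infty$, then no $\varepsilon$-conserver exists for any $\varepsilon$.*

   *Moreover, let $D$ have conditional label probabilities bounded away from $0$ and $1$. Suppose that a learner run on $D$ alone has $\liminf_t\frac1t\int_0^t\mathrm{acc}_D(h_s)\,ds>\frac12$ with probability $\pi_0$. Then for all $\alpha,\delta\in(0,1)$ there is a population in which one group grows from share $\alpha$ to limiting share $1$ with probability at least $\pi_0-\delta$. Each of its groups is $D$ with label noise of rate less than $\delta$.*

For example, a rate of order $t\log t$ is insufficient, and $t\log^{1.01}t$ is sufficient.

**Proof sketch.** Let $q^t$ be a weighted average of past states, which the learner can sample by replaying stored examples. An equalizer has the same accuracy on $D_{p^t}$ and $D_{q^t}$. The learner therefore penalizes classifiers that do better on present users than on past users, subject to an accuracy target. It deploys the resulting candidate minus a small multiple of the average classifier deployed so far. With this correction, the cumulative penalty bounds the distance from $p^t$ to $p^0$. The noise in the penalty has total variance governed by $\int dt/n$.

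For the lower bound, we give group $j$ label noise of order $2^{-j}$, so that it disappears around time $2^j$. Its initial share is proportional to $2^j/n(2^j)$. The total information released by all these extinctions is then inversely proportional to $\sum_j2^j/n(2^j)$. Full proofs appear in Appendices A.2 and A.3.

**Extensions.** The same conserver works if (1) is slowed by an unknown constant factor. If the $\sigma$-algebra on $\mathcal X$ is countably generated, $\mathcal H$ can be chosen so that $\mathrm{acc}^*$ is the optimum over *all* measurable classifiers (Appendix A.1). Below the threshold, consistent learners cause exclusion even in populations where conservation would cost arbitrarily little accuracy (Appendix A.2).

**Interpretation.** An accuracy gap of order $1/t$ reshapes the population by time $t$, and takes about $t^2$ examples to detect. The data rate must therefore grow about linearly. Above the threshold, knowing the groups does not improve the long-run accuracy of coexistence. Below it, the coexistence mechanisms of [1] cannot be turned into a guarantee for all populations.

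The criterion has the same form as the condition $\sum_t1/N_t<\infty$ for neutral diversity to persist in a Wright–Fisher population of size $N_t$ (see [15]). Here the population is infinite, and the sample plays the role of the finite population.

## 5 Fixed Data Rates and Unknown Dynamics

### 5.1 Conservation for a Finite Time

A learner is an *$(\varepsilon,T)$-conserver* if on every population, with probability at least $1-\varepsilon$,
$$\sup_{t\le T}\|p^t-p^0\|_1\le\varepsilon\qquad\text{and}\qquad\frac1T\int_0^T\mathrm{acc}_{p^t}(h_t)\,dt\ge\mathrm{acc}^*-\varepsilon .$$

**Theorem 2.** *Let the data rate be a constant $n$.*

1. **Sufficiency:** *There is an absolute constant $C$ such that, for finite $\mathcal H$ and $T\ge1$, an $(\varepsilon,T)$-conserver exists whenever $n\ge C\varepsilon^{-9}\,T\log(2|\mathcal H|)$.*
2. **Necessity:** *If $\mathcal H$ shatters $d\ge3$ points and $T\ge50$, then a $(0.01,T)$-conserver requires $n\ge dT/400$.*

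The proof is in Appendix A.4. For the class of all labelings of $d$ points, the bounds match in both $d$ and $T$. The total sample size is then $\Theta(dT^2)$, however many groups there are.

### 5.2 Conservation Without Knowing the Dynamics

The analysis in [1] assumes *positive correlation*, meaning that the population moves in a direction of higher fitness. We use a quantitative version.

**Definition 2.** Dynamics are *$\Lambda$-correlated* if $p^t$ is absolutely continuous, is determined by the population and the classifiers deployed before $t$, and satisfies, for almost every $t$,
$$\|\dot p\|_1^2\le\Lambda\sum_k\dot p_k\,\mathrm{acc}_k(h_t).\tag{2}$$
They are *responsive* if there is also a $c>0$ such that, in two-group populations, $|\dot p_1|\ge c\,|\mathrm{acc}_1(h_t)-\mathrm{acc}_2(h_t)|$ whenever $p_1\in[\frac14,\frac34]$.

Condition (2) holds for replicator dynamics with any common increasing Lipschitz retention function, and for pairwise switching rules such as the Smith dynamics (Appendix A.1). It allows the rule to change over time.

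**Theorem 3.** *Fix $\Lambda>0$ and $\varepsilon\in(0,\frac12)$.*

1. **Sufficiency:** *If $n(t)\ge t\log^9t$ for large $t$, then one learner is an $\varepsilon$-conserver under all $\Lambda$-correlated dynamics. On its success event, $\int_0^\infty\|\dot p\|_1\,dt\le\varepsilon$, so the population converges.*
2. **Necessity:** *If $\liminf_tn(t)/t=0$, then under any responsive dynamics there is no $\varepsilon$-conserver, even one that knows the dynamics.*

**Proof sketch.** The learner deploys the most accurate classifier whose accuracy could have been constant throughout the recent past. It switches when the data clearly contradict this. Each switch halves the volume of a convex set of candidates, so switches are rare. Between switches, (2) shows that a population whose accuracy barely rises can barely move. The full proof is in Appendix A.5.

## 6 Discussion

A learner can conserve groups it never identifies, and the amount of data this takes has a sharp characterization. The guarantee does not make conservation desirable in every case. Since shares depend on relative accuracy, coexistence may require serving some groups worse than is possible, and $\mathrm{acc}^*$ can equal $\frac12$.

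Our learners begin with a period of random guessing, and their constants are not practical. The model has binary labels and no group-specific retention, and the lower bounds concern learners without group labels. For unknown dynamics, Theorems 1 and 3 place the threshold between $t\log t$ and $t\log^9t$. Its exact location remains open, as does the optimal dependence on $\varepsilon$ in Theorem 2.

## A Deferred Proofs

### A.1 Preliminaries

We use Bernstein's inequality for martingales [16]. If $Z_0=0$, the jumps of $Z$ are at most $a$ in absolute value, and its predictable quadratic variation at time $t$ is at most $s^2$, then
$$\Pr(|Z_t|\ge x)\le2\exp\Big(-\frac{x^2}{2s^2+2ax/3}\Big).\tag{3}$$
Integrating (1) gives
$$\log(p^t_k/p^0_k)=\int_0^t\big(e_k(h_s)-e_{p^s}(h_s)\big)\,ds.\tag{4}$$

**Proof of Proposition 1.** The left side of (4) is bounded, which gives the first claim. Let $E\subset\mathbb R^K$ be the set of edge vectors of deployable classifiers. Every limit point of the time-averaged edge vector has the form $v\mathbf 1$ and lies in $\overline E$. Since $E$ is convex and symmetric, $0$ is in its relative interior. Hence $\theta v\mathbf 1\in E$ for all $\theta\in(0,1)$, and so $\frac12+v\le\mathrm{acc}^*$. ∎

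The argument shows that $\mathrm{acc}^*$ depends only on $\overline E$. If $\mathcal H$ consists of the $\pm1$ indicators of a countable generating algebra, then $\overline E$ contains the edge vector of every measurable classifier, by approximation in $L^1(\sum_kD_k)$.

**Examples of (2).** Write $F_k=\mathrm{acc}_k(h_t)$. Suppose that $\dot p_k=p_k(\psi(F_k)-\mathbb E_p\psi(F))$, with $\psi$ increasing and $\Lambda$-Lipschitz. Then
$$\|\dot p\|_1^2\le\mathrm{Var}_p\,\psi(F)\le\Lambda\,\mathrm{Cov}_p(\psi(F),F)=\Lambda\,\dot p\cdot F .$$
If instead mass flows from $k$ to $l$ at a rate in $[0,r_{kl}(F_l-F_k)_+]$, with $\sum r_{kl}\le R$, then Cauchy–Schwarz gives (2) with $\Lambda=4R$.

All our lower bounds compare a population with the single group $D$.

**Lemma 1.** *Let $\chi=\chi^2(D'\|D)<\infty$ and $D_k=(1-\xi_k)D+\xi_kD'$. Let $\tau$ be a stopping time of the learner's history. Suppose that $m_t=\sum_kp^t_k\xi_k$ is at most a deterministic $\bar m(t)$ for $t\le\tau$. Let $P$ and $P_0$ be the laws of the history up to $\tau$ under this population and under $D$ alone. Then*
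$$\mathrm{KL}(P\|P_0)\le\chi\int_0^\infty n(t)\,\bar m(t)^2\,dt .$$

*Proof.* Arrival times and private randomness have the same law in both cases. Given the past, an example at time $t\le\tau$ contributes $\mathrm{KL}(D_{p^t}\|D)\le\chi^2(D_{p^t}\|D)=\chi m_t^2$. Sum these terms by the chain rule and take the expectation over arrival times. ∎

### A.2 Exclusion Below the Threshold

**Proposition 2.** *Assume that $\int_0^\infty dt/n=\infty$ and $\chi^2(D'\|D)<\infty$. Put $\Theta_t=\int_0^t(e_D-e_{D'})(h_s)\,ds$, and suppose that on $D$ alone, $\liminf\Theta_t/t>0$ with probability $\pi_0$. For all $\alpha,\delta\in(0,1)$ there is a population of the form in Lemma 1, with all $\xi_k\le\delta$, in which one share goes from $\alpha$ to $1$ with probability at least $\pi_0-\delta$.*

*Proof.* Let $\tau$ be the first time at which $\Theta_t=ct-T_0$. Choose $c>0$ small and $T_0\ge1$ large, so that $P_0(\tau=\infty)\ge\pi_0-\delta/2$.

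Fix an integer $J$ with $2^J\ge\max(T_0,1/\delta)$. Put $\sigma_j=2^j/n(2^j)$ and $S=\sum_{j=J}^{J'}\sigma_j$. Since $\sigma_j\ge\int_{2^j}^{2^{j+1}}dt/n$, we have $S\to\infty$ as $J'\to\infty$.

The population has one group with $\xi=0$ and share $\alpha$. For each $J\le j\le J'$ it also has a group with $\xi_j=2^{-j}$ and share $(1-\alpha)\sigma_j/S$. By (4), $p^t_k\propto p^0_k\exp(-\xi_k\Theta_t)$, with normalizing constant at least $\alpha$. As $\xi_jT_0\le1$, for $t\le\tau$ we have
$$m_t\le\bar m(t):=\frac3{\alpha S}\sum_{j=J}^{J'}\frac{\exp(-ct/2^j)}{n(2^j)} .$$

The condition $tn\le AN$ gives $N(xt)\le x^AN(t)$ for $x\ge1$, and hence $n(xt)\le Ax^{A-1}n(t)$. Therefore
$$\int_0^\infty n(t)\exp(-ct/2^i)\,dt\le C\,2^i\,n(2^i),$$
where $C$ depends only on $A$ and $c$. Expanding the square, and keeping only the faster exponential in each term,
$$\int_0^\infty n\,\bar m^2\le\frac{18}{\alpha^2S^2}\sum_{J\le i\le j\le J'}\frac{C\,2^i}{n(2^j)}\le\frac{36C}{\alpha^2S}.$$
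For large $J'$, Lemma 1 and Pinsker's inequality give $P(\tau=\infty)\ge\pi_0-\delta$. On this event $\Theta_t\to\infty$, so the share of the group with $\xi=0$ tends to $1$. ∎

**Proof of Theorem 1(2).** Let $D'$ be $D$ with uniformly random labels. Then $e_{D'}=0$ and $\chi^2(D'\|D)<\infty$, so Proposition 2 gives the exclusion statement.

Now let $D$ be concentrated on a point $x$ at which some $f_i$ is nonzero, with $\Pr(y=1)=\frac34$. On $D$ alone $\mathrm{acc}^*>\frac12$, so an $\varepsilon$-conserver has $\pi_0\ge1-\varepsilon$. Taking $\alpha=\frac12$ and $\delta<1-2\varepsilon$ contradicts its composition guarantee. ∎

**Exclusion when conservation is cheap.** Suppose that $\mathcal H$ shatters $\{x_1,x_2\}$, let $x$ be uniform on these points, and fix $\rho\in(0,1)$. Let $\mathbb E[y\mid x]$ be $(\frac12,\frac12)$ under $D$ and $(\frac14,\frac{3-\rho}4)$ under $D'$. Then
$$(e_D-e_{D'})(h)=\tfrac1{16}\big(h(x_1)-(1-\rho)h(x_2)\big).$$
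A learner whose average accuracy on $D$ tends to the Bayes value $\frac34$ has $\Theta_t/t\to\rho/16$, so Proposition 2 applies. Yet $h=(1-\rho,1)$ is an equalizer with accuracy $\frac34-\frac\rho8$.

### A.3 Conservation Above the Threshold

#### A.3.1 Replay

Define
$$q^t=\frac1{N(t)^2}\int_0^t2n(s)N(s)\,p^s\,ds,\qquad\lambda(t)=\frac{2n(t)}{N(t)} .$$
Then $\dot q=\lambda(p-q)$ and $t\lambda(t)\le2A$.

With probability $\frac13$, the learner uses an example arriving at time $s$ immediately, as a *fresh* example. Otherwise it stores the example unread. It uses a stored example once, as a *replay*, at the time $t$ with $N(t)=N(s)/U$, where $U$ is an independent uniform variable on $(0,1)$.

**Lemma 2.** *Suppose that the learner's decisions depend only on the examples used so far, their types and their times of use. Then fresh examples and replays each occur at rate $n(t)/3$. Given everything used before time $t$, a fresh example at $t$ has law $D_{p^t}$, and a replay at $t$ has law $D_{q^t}$.*

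*Proof.* Mark each arrival with its type, its time of use, one independent draw from each $D_k$, and a further uniform variable. This variable selects one of the $K$ draws according to $p^s$, where $s$ is the arrival time. The marked points form a Poisson process whose law does not depend on the learner.

Filter this process by time of use. The path $(p^s)_{s\le t}$ is determined by the points used before $t$, so it is predictable. For replays, the intensity of arrival time $s$ and time of use $t>s$ is
$$\frac23n(s)\cdot\frac{N(s)n(t)}{N(t)^2}=\frac{n(t)}3\cdot\frac{2n(s)N(s)}{N(t)^2}.$$
The last factor is the probability density that defines $q^t$. The claim for fresh examples is immediate. ∎

All martingales in this subsection refer to this filtration.

#### A.3.2 A Lyapunov Inequality

Fix $T_1>0$. Let $\gamma:[T_1,\infty)\to(0,\frac1{2A}]$ be absolutely continuous, with $\gamma N^2$ nondecreasing. Put
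$$\kappa(t)=\gamma(t)\,t\lambda(t)\in[0,1],\qquad\omega(t)=\frac{1-\kappa(t)}{\gamma(t)} .$$
The learner deploys $0$ before $T_1$. Afterwards it chooses a *candidate* $w_t$ and deploys
$$h_t=(1-\kappa)\,w_t-\kappa\,\bar h_t,\qquad\bar h_t=\frac1t\int_0^th_s\,ds.\tag{5}$$
The average solves the linear equation $t\frac{d}{dt}\bar h=(1-\kappa)w-(1+\kappa)\bar h$. It moves towards $\frac{1-\kappa}{1+\kappa}w$, so $\bar h_t$ and $h_t$ lie in $\mathcal H_d$ whenever all candidates so far do.

Let $g_t=e_{p^t}(w_t)-e_{q^t}(w_t)$ be the candidate's advantage on present users over past users.

**Lemma 3.** *For every choice of candidates and all $t\ge T_1$,*
$$L(t):=\frac{\mathrm{KL}(q^t\|p^t)}{\gamma(t)}+\mathrm{KL}(q^t\|p^0)\le\int_{T_1}^t\omega(s)\,g_s\,ds .$$

*Proof.* With logarithms taken coordinatewise, put
$$J=(p-q)\cdot\log(p/q)\ge\mathrm{KL}(q\|p),\qquad X=(p-q)\cdot\log(p/p^0).$$
By (4), $X=t\,(e_p-e_q)(\bar h_t)$. Using (1), (5) and $\kappa/t=\gamma\lambda$,
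$$\tfrac d{dt}\mathrm{KL}(q\|p)=-\lambda J+(e_p-e_q)(h_t)=-\lambda J+(1-\kappa)g-\gamma\lambda X,$$
$$\tfrac d{dt}\mathrm{KL}(q\|p^0)=\lambda(p-q)\cdot\log(q/p^0)=\lambda X-\lambda J .$$
The terms in $X$ cancel in $\dot L$, leaving
$$\dot L=\omega g-\lambda J-\frac{\lambda J}\gamma+\Big(\frac1\gamma\Big)'\,\mathrm{KL}(q\|p).$$
Since $\gamma N^2$ is nondecreasing, $(1/\gamma)'\le\lambda/\gamma$. Hence $\dot L\le\omega g$. Finally, $p=q=p^0$ at time $T_1$, so $L(T_1)=0$. ∎

If (1) is slowed by a factor $\eta\le1$, the same computation gives $\dot L\le\eta\,\omega g$, so all bounds below remain valid.

#### A.3.3 Choosing the Candidates

A *stage* is an interval $[T,T')$ with parameters $d$, $\rho\le\frac12$ and $\delta\in(0,1)$, on which $\gamma\ge\rho$. Put
$$V=\int_T^{T'}\frac{dt}{n(t)},\qquad b=\frac{\sqrt{6V/\delta}}{\rho},\qquad\beta=\frac{\sqrt{2\log2d}}b,\qquad B=b\big(2+\sqrt{2\log2d}\big).$$
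For integers $i\ge1$, let $t_i=N^{-1}(i)$. During $[t_i,t_{i+1})$ the learner estimates $e_{q^t}(f)$ by
$$\hat e(f)=\frac6{i^2}\sum_{\text{fresh }\tau\le t_i}N(\tau)\,e(f;z_\tau).$$

It maintains a target $r$, a counter $Q$ and a distribution $\pi$ on the $2d$ experts $\pm f_1,\dots,\pm f_d$. The candidate is $w=\sum_f\pi(f)f$. Initially $r=\frac12$, $Q=0$ and $\pi$ is uniform.

1. **Penalize.** When an example $z$ is used at time $\tau$, set $\ell_\tau(f)=\pm3\,\omega(\tau)\,e(f;z)/n(\tau)$, with sign $+$ if it is fresh and $-$ if it is a replay. Add $\ell_\tau(w)$ to $Q$. Then reweight $\pi$ by $\exp(-\beta\ell_\tau)$.
2. **Lower the target.** While $Q>B$ or $\max_f\hat e(f)\le r$, decrease $r$ by $\rho$ and reset $\pi$ and $Q$ to their initial values.
3. **Meet the target.** Reweight $\pi$ by $\exp(\mu\hat e)$, using the least $\mu\ge0$ for which $\hat e(w)\ge r$.

Steps 2 and 3 run at the start of the stage, after each Step 1, and whenever $\hat e$ changes. Step 2 terminates because $\max_f\hat e(f)\ge0$, and it ensures that $\mu$ is finite.

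**Lemma 4.** *Suppose that $N(T)\ge4\rho^{-2}\log\frac{64d}{\rho^2\delta}$. With probability at least $1-\delta$, for all $t$ in the stage,*
$$e_{q^t}(w_t)\ge v_d-4\rho\qquad\text{and}\qquad\int_T^t\omega g\le27\rho^{-2}\sqrt{V\log(2d)/\delta}.\tag{6}$$

*Proof.* Let $\pi^*$ represent an equalizer $w^*\in\mathcal H_d$ with edge $v_d$. Then $e_p(w^*)=v_d$ at every state $p$.

*Concentration.* Since $\omega\le1/\rho$, we have $|\ell_\tau|\le a_\tau:=3/(2\rho n(\tau))$. By Lemma 2,
$$\mathbb E\sum_\tau a_\tau^2=\frac{3V}{2\rho^2}=\frac{\delta b^2}4 .$$
By the same lemma, both
$$\sum_{T\le\tau\le t}\ell_\tau(w_\tau)-\int_T^t\omega g\qquad\text{and}\qquad\sum_{T\le\tau\le t}\ell_\tau(w^*)$$
are martingales with second moment at most $\delta b^2/4$. Here $w_\tau$ is the candidate before the update at $\tau$. By Markov's and Doob's inequalities, outside an event of probability $3\delta/4$, we have $\sum a_\tau^2\le b^2$ and both martingales stay in $[-b,b]$.

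The error $\hat e(f)-e_{q^{t_i}}(f)$ is the terminal value of a martingale with jumps at most $3/i$ and predictable quadratic variation at most $1/i$. By (3), it exceeds $\rho$ in absolute value with probability at most $2\exp(-i\rho^2/3)$. Summing over experts and over $i\ge i_0=\lfloor N(T)\rfloor$ gives at most
$$16d\rho^{-2}\exp(-i_0\rho^2/3)\le\delta/4 .$$
Assume from now on that none of these failures occurs.

*The target stops falling.* Suppose that $r$ has just dropped below $v_d-\rho$. From then on $\hat e(w^*)\ge v_d-\rho>r$, so the second test in Step 2 never fires. We show that the first test does not fire either.

Consider Step 3 with $\mu>0$, which turns $\pi$ into $\pi'$ with candidate $w'$ satisfying $\hat e(w')=r$. Then
$$\mathrm{KL}(\pi^*\|\pi')-\mathrm{KL}(\pi^*\|\pi)=\mu\big(r-\hat e(w^*)\big)-\mathrm{KL}(\pi'\|\pi)\le0 .$$
By Hoeffding's lemma, Step 1 increases $\mathrm{KL}(\pi^*\|\pi)$ by at most $\beta(\ell_\tau(w^*)-\ell_\tau(w_\tau))+\beta^2a_\tau^2/2$. This divergence is at most $\log2d$ at the reset and is never negative. The sum of $\ell_\tau(w^*)$ since the reset is at most $2b$. Therefore
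$$Q\le2b+\frac{\log2d}\beta+\frac{\beta b^2}2=B .$$
So the target is never lowered again, and $r\ge v_d-2\rho$ throughout the stage.

*Accuracy.* For $t\in[t_i,t_{i+1})$ we have $\|q^t-q^{t_i}\|_1\le2\int_{t_i}^t\lambda\le4/i$. Thus
$$e_{q^t}(w_t)\ge\hat e(w_t)-\rho-2/i\ge v_d-4\rho .$$

*Cumulative penalty.* The target takes at most $3+\frac1{2\rho}\le\frac2\rho$ values. At each value the counter never exceeds $B+\max_\tau a_\tau\le B+b$. By the bound on the first martingale,
$$\int_T^t\omega g\le\frac2\rho(B+b)+b\le\frac{11\,b}\rho\sqrt{\log2d}.$$
Since $11\sqrt6<27$, this gives (6). ∎

#### A.3.4 Proof of Theorem 1(1)

Run stage $d=1,2,\dots$ on $[T_d,T_{d+1})$, with $\rho_d=2^{-d}/(2A)$ and $\delta_d=2^{-d}\varepsilon$. Since $\int_T^\infty dt/n\to0$, we can choose each $T_d$ so large that:

- $N(T_d)\ge2N(T_{d-1})$ when $d\ge2$;
- the hypothesis of Lemma 4 holds;
- the last bound in (6), with $V$ replaced by $\int_{T_d}^\infty dt/n$, is at most $2^{-d}\varepsilon^2/8$.

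On stage $d$, let $\gamma(t)=\rho_d\max\{1,\,2N(T_d)/N(t)\}$. This function is continuous across stages and lies in $[\rho_d,2\rho_d]$, and $\gamma N$ is nondecreasing. So Lemma 3 applies.

With probability at least $1-\varepsilon$, (6) holds in every stage. Then $L(t)\le\varepsilon^2/8$ for all $t\ge T_1$. Pinsker's inequality gives
$$\|q^t-p^0\|_1\le\frac\varepsilon2,\qquad\|p^t-q^t\|_1\le\frac\varepsilon2\sqrt{\gamma(t)},$$
which proves the composition guarantee. By (5) and (6), during stage $d$,
$$e_{p^t}(h_t)\ge e_{q^t}(w_t)-\tfrac12\|p^t-q^t\|_1-\kappa\ge v_d-4\rho_d-\tfrac\varepsilon4\sqrt\gamma-2A\gamma.\tag{7}$$
The right side tends to $\mathrm{acc}^*-\frac12$ as $d\to\infty$. ∎

### A.4 Finite Horizons

**Proof of Theorem 2(1).** Here $A=1$. Run one stage on $[\varepsilon T/2,T)$, with $d=|\mathcal H|$, $\gamma=\rho=\varepsilon/16$ and $\delta=\varepsilon$. Then $V\le T/n$. For a large enough absolute constant $C$, Lemma 4 applies and the last bound in (6) is at most $\varepsilon^2/8$.

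The composition guarantee follows as above. By (7), accuracy during the stage is at least $\mathrm{acc}^*-5\varepsilon/8$. The initial guessing lowers the time average by at most a further $\varepsilon/4$. ∎

**Proof of Theorem 2(2).** Assume first that $3$ divides $d$. Let $x$ be uniform on the shattered points, and write $\langle f,f'\rangle=\mathbb E_xf(x)f'(x)$. Split the points into triples. Let $\sigma$ equal $-1$ at one uniformly random point of each triple, independently across triples, and $+1$ elsewhere.

Take two groups of equal size, with $\mathbb E[y\mid x]=\frac12+\sigma(x)/T$ in group 1 and $\mathbb E[y\mid x]=\frac12$ in group 2. The classifier equal to $1$ where $\sigma=-1$ and to $\frac12$ elsewhere is an equalizer with edge $\frac16$.

Let $\bar h$ be the average classifier deployed on $[0,T]$. By (4), $\log(p_1^T/p_2^T)=\langle\sigma,\bar h\rangle/2$. The average edge on the population is at most $\langle1,\bar h\rangle/4+1/(2T)$. Success therefore implies $\langle\sigma,\bar h\rangle\le0.041$ and $\langle1,\bar h\rangle\ge0.58$, and hence
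$$Z:=\langle\sigma-\tfrac13,\bar h\rangle\le-0.15 .$$
Since $|Z|\le1$, we get $\mathbb E_PZ\le-\frac18$, where $P$ is the joint law of $\sigma$ and the history.

Let $P_0$ be the joint law when all data come from group 2. Under $P_0$, $\bar h$ is independent of $\sigma$. Given $\bar h$, the variable $Z$ is a sum of $d/3$ independent centered terms, each with range at most $4/d$. So $\log\mathbb E_{P_0}\exp(-uZ)\le2u^2/(3d)$, and the Donsker–Varadhan inequality gives
$$\mathrm{KL}(P\|P_0)\ge\max_{u\ge0}\Big(\frac u8-\frac{2u^2}{3d}\Big)=\frac{3d}{512}.$$

For each $\sigma$, apply Lemma 1 up to time $T$, with $D=D_2$ and $\mathbb E_{D'}[y\mid x]=\frac12+\sigma(x)/4$. Then $\chi=\frac1{12}$ and $m_t\le4/T$, so $\mathrm{KL}(P\|P_0)\le4n/(3T)$. Thus $n\ge9dT/2048$. For general $d$, use $3\lfloor d/3\rfloor\ge3d/5$ of the points. ∎

### A.5 Unknown Dynamics

**Lemma 5.** *Let $W'\subseteq W$ be origin-symmetric convex bodies in $\mathbb R^m$. If some $z\in W$ lies outside $2mW'$, then $\mathrm{vol}\,W'\le\frac12\mathrm{vol}\,W$.*

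*Proof.* Let $P$ be the projection of $W'$ onto $z^\perp$. By symmetry and convexity, no chord of $W'$ parallel to $z$ is longer than the central one, whose length is at most $|z|/m$. So $\mathrm{vol}\,W'\le|z|\,\mathrm{vol}(P)/m$.

The corresponding chord length of $W$ is a nonnegative concave function on $P$, and it is at least $2|z|$ at the origin. Comparison with a cone gives $\mathrm{vol}\,W\ge2|z|\,\mathrm{vol}(P)/m$. ∎

**Proof of Theorem 3(1).** Deploy $0$ until time $2^{j_0}$, where $j_0$ will be large. By (2), the population does not move during this period. For $j\ge j_0$, epoch $j$ is $[T,2T)$ with $T=2^j$. In it, discard examples at random so that they arrive at the constant rate $\nu=T\log^9T$. Put
$$d=\lceil\log j\rceil,\qquad M=2(d+1),\qquad\Delta=2^{-\lceil j/2\rceil},\qquad\zeta(r)=2\sqrt{j/(\nu r)} .$$
Take $j_0$ so large that $\zeta(\Delta)\le1$ in every epoch.

A *grid interval* is a subinterval $I$ of $[T,2T]$ whose endpoints are distinct multiples of $\Delta$. Let $\hat e_I(f)$ be the sum of $e(f;z)$ over the retained examples in $I$, divided by $\nu|I|$. Let $e_I(f)$ be the average of $e_{p^t}(f)$ over $I$. For $w\in\mathbb R^d$, write $f_w=\sum_iw_if_i$.

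*The learner.* At each grid time $t$, define
$$W_t=\big\{(w,u):\ \|w\|_1\le1,\ |u|\le1,\ |\hat e_I(f_w)-u|\le\zeta(|I|)\text{ for all grid intervals }I\subseteq[T,t]\big\}.$$
These sets are compact, convex, symmetric and decreasing in $t$. At time $T$, and at each switch, choose $(w,u)\in W_t$ with maximal $u$ and deploy $f_w$. Switch at the first later grid time $t'$ with $(w,u)\notin MW_{t'}$.

*Concentration.* By (3), for each grid interval $I$ and each $i\le d$,
$$\Pr\big(|\hat e_I(f_i)-e_I(f_i)|>\zeta(|I|)\big)\le2\exp(-4j).$$
There are at most $2^{3j+2}$ grid intervals, so these probabilities are summable over all epochs. For large $j_0$, with probability at least $1-\varepsilon$ none of the failures occurs. Assume this. By linearity, the estimates then hold for every $f_w$ with $\|w\|_1\le1$.

*Switches are rare.* Every $W_t$ contains $(w^*,v_d)$, where $f_{w^*}$ is an optimal equalizer in $\mathcal H_d$. So every chosen pair has $u\ge v_d$. Every $W_t$ also contains $\frac13\zeta(T)W_T$, because $|\hat e_I(f_w)|\le\frac32\|w\|_1$. By Lemma 5, the volume at least halves from one choice to the next. The epoch therefore splits into
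$$S\le1+(d+1)\log_2(3/\zeta(T))=O(dj)$$
segments, each with a fixed classifier.

*Movement within a segment.* Consider a segment $[a,b]$ with pair $(w,u)$. Put $b'=b-\Delta$ and $\varphi(t)=e_{p^t}(f_w)$. By (2), $\varphi'\ge\|\dot p\|_1^2/\Lambda\ge0$ on the segment.

Since $(w,u)\in MW_{b'}$, the average of $\varphi$ over any grid interval $I\subseteq[a,b']$ is within $(M+1)\zeta(|I|)$ of $u$. As $\varphi$ is nondecreasing, every positive multiple $r\le b'-a$ of $\Delta$ satisfies
$$\varphi(a+r)\ge u-(M+1)\zeta(r),\qquad\varphi(b'-r)\le u+(M+1)\zeta(r).\tag{8}$$
Consider the times in $[a,b']$ whose distance from $\{a,b'\}$ lies in $[r,2r)$. They have measure at most $2r$ and lie in $[a+r,b'-r]$. By (8) and Cauchy–Schwarz, the integral of $\|\dot p\|_1$ over them is at most
$$\sqrt{4\Lambda(M+1)\,r\zeta(r)}=O\big(\sqrt{\Lambda d}\,(jr/\nu)^{1/4}\big).$$
Sum this over $r=\Delta,2\Delta,4\Delta,\dots$ up to $b-a$. The remaining times in the segment have measure at most $3\Delta$, and (2) implies $\|\dot p\|_1\le\Lambda/2$. Hence
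$$\int_a^b\|\dot p\|_1=O\Big(\sqrt{\Lambda d}\,\big(j(b-a)/\nu\big)^{1/4}+\Lambda\Delta\Big).$$

*Total movement.* By Hölder's inequality, the segments of an epoch satisfy $\sum(b-a)^{1/4}\le S^{3/4}T^{1/4}$. Also $(jT/\nu)^{1/4}=O(j^{-2})$. The movement in epoch $j$ is therefore
$$O\big(\sqrt\Lambda\,d^{5/4}j^{-5/4}+\Lambda\,dj\,2^{-j/2}\big).$$
This is summable over $j$, and the sum over $j\ge j_0$ is below $\varepsilon$ for large $j_0$.

*Accuracy.* By (8) and monotonicity, $\varphi\ge v_d-(M+1)\zeta(\Delta)$ after the first grid step of each segment. The excluded times have total measure at most $S\Delta$ in the epoch. Both $M\zeta(\Delta)$ and $S\Delta$ tend to $0$ with $j$, and $v_d\to\mathrm{acc}^*-\frac12$. This proves the accuracy guarantee. ∎

**Proof of Theorem 3(2).** Take the one-point distribution $D$ from the proof of Theorem 1(2), and let $D'$ have uniform labels. Let $v=\sup_he_D(h)>0$, over deployable $h$. Suppose that an $\varepsilon$-conserver exists. On $D$ alone, with probability at least $1-\varepsilon$, the nonnegative quantity $v-e_D(h_t)$ has time average tending to $0$. Define
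$$G_T=\int_0^T\Big(c\,[e_D(h_t)]_+-\tfrac\Lambda4[e_D(h_t)]_-\Big)\,dt .$$
Then $P_0(G_T\ge cvT/2)\ge1-\varepsilon-o(1)$ as $T\to\infty$.

Now take two equal groups, $D$ and $(1-\xi)D+\xi D'$, with $\xi=1/(cvT)$. By Lemma 1, the two laws of the history up to $T$ have relative entropy at most $\chi\xi^2N(T)=O(n(T)/T)$. This tends to $0$ along a sequence of horizons. For a large $T$ in this sequence, $P(G_T\ge cvT/2)>\varepsilon$.

The accuracy gap between the groups is $\xi e_D(h_t)$. By (2), $\dot p_1$ never has the sign opposite to the gap, and $|\dot p_1|$ is at most $\Lambda/4$ times its size. If $p_1$ stayed in $[\frac14,\frac34]$ up to time $T$, responsiveness would give $p_1^T-\frac12\ge\xi G_T$. On the event $G_T\ge cvT/2$ this forces $p_1^T\ge1$, a contradiction. So $p_1$ leaves $[\frac14,\frac34]$ with probability greater than $\varepsilon$, violating the composition guarantee. ∎
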